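# Harmonic Replication for Straggler Mitigation in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master distributes data points, with repetition, to workers. It then minimizes a smooth, strongly convex loss while random workers straggle, possibly for many rounds in a row. Which points should be repeated, and how fast can the master converge? We answer both questions up to polylogarithmic factors in time and storage. We give the optimal number of rounds as a function of the whole sequence of data norms, the redundancy, the straggling probability and the persistence of the stragglers. One placement attains it in every case: the point with the $i$th largest norm gets a number of copies proportional to $1/i$. The matching lower bound allows unlimited communication and placements computed from the entire data set. Replication by squared norm, as in Stochastic Gradient Coding, can lose a polynomial factor whatever algorithm is run afterwards.

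## I. Introduction

A master wants to use $n$ workers to compute
$$\beta^*=\arg\min_{\beta\in\mathbb R^\ell}\mathcal L(\beta),\qquad \mathcal L(\beta)=\sum_{i=1}^m f_i(\beta),$$
where $f_i$ is the loss of the $i$th data point. Each $f_i$ is convex and $L_i$-smooth, and $\mathcal L$ is $\lambda$-strongly convex. We sort the points so that $L_1\ge\dots\ge L_m>0$. In linear or logistic regression, $L_i$ is proportional to the squared norm of the feature vector $\mathbf x_i$.

Each worker has room for $b$ points, so the *redundancy* is $d=nb/m$. Each worker is a *straggler* with probability $p$, and the set of stragglers changes once every $\nu$ rounds.

Gradient coding [2] protects against stragglers by replicating all points equally. Bitar, Wootters and El Rouayheb [1] proposed to replicate them unequally. Their *Stochastic Gradient Coding* (SGC) makes $d_i\propto\|\mathbf x_i\|^2$ copies of point $i$ and is aimed at large $p$. They ask that a scheme converge quickly, use little redundancy and communication, and adapt to the number of stragglers. They leave general losses and random assignments open for their main bound, and treat $\nu>1$ by simulation. Behind these problems lie two basic questions:

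1. How should a storage budget be divided among the data points?
2. With the best division and the best algorithm, how many rounds are needed?

### A. Contributions

Let $\kappa_i=L_i/\lambda$, and let $k=(1-p)n$ be the expected number of responding workers. Up to polylogarithmic factors in time and storage, the optimal number of rounds is
$$\mathcal T(b)=1+\sqrt{\frac1b\sum_{i>b}\kappa_i}\;+\;\frac{\nu}{kb}\sum_{i>kb}\bigl(1+\sqrt{\kappa_i}\bigr).\tag{1}$$

- **An optimal scheme.** *Harmonic replication* makes roughly $\min(n,dm/i)$ copies of point $i$. With it we attain (1) and converge linearly, for general losses and one fixed random assignment (Theorem 2). Each worker sends one vector per round. The placement uses only the order of the $L_i$ and one logarithmic size parameter. It does not depend on $p$ or $\nu$.
- **A matching converse.** For every sequence $(L_i)$, no scheme beats (1), even if its placement is chosen with knowledge of all the losses and all future stragglers (Theorem 3).
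- **A separation.** Uniform replication and replication by squared norm can both be slower by a factor of about $\sqrt{n/d}$ (Corollary 5).

### B. Relationship to previous work

For least squares, [1] states a squared error of order $1/(dT)$ after $T$ rounds, following an exponential phase. As printed, that bound has no condition number. Its proof replaces $\|I-\gamma X^TX\|$ by $1-\gamma\|X^TX\|$, where the least eigenvalue is needed. We do not use that bound.

The closest results concern optimization without stragglers. For equal $L_i$ and $\kappa=\sum_i\kappa_i$, Lee, Lin, Ma and Yang [3] obtain about $1+\sqrt{\kappa/b}$ rounds, with a matching lower bound for a class of algorithms. Their method stores fresh samples for every iteration. Jin, Karmarkar, Sidford and Wang [4] show that samples can be reused if subproblems are solved accurately and the answers are randomly perturbed. They also treat unequal $L_i$. We use their idea.

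Combining [3] and [4], and waiting for each full gradient, gives the *product* of $\sqrt{\kappa/b}$ and the waiting time $\nu m/(kb)$. For equal $L_i$ this can exceed (1) by a factor $\sqrt{n/d}$.

The quantity $\sum_i(1+\sqrt{\kappa_i})$ is the sequential gradient complexity of finite sums [5]. None of these works determines a replication rule or the cost of persistent stragglers.

### C. Organization

Section II gives the model and Section III the scheme. Section IV interprets the results, and Section V states them formally. Proofs are in Section VI, and further related work is in Section VII.

## II. Setup

### A. Probabilistic model of stragglers

Rounds are grouped into *windows* of $\nu\ge1$ rounds. In each window, each worker straggles with probability $p<1$, independently across workers and windows. Messages sent by stragglers are lost. The other workers are *responders*. The theory in [1] has $\nu=1$, and its simulations use general $\nu$.

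### B. Computational model

In the *distribution stage*, each worker receives at most $b$ points. This placement never changes. In each round of the *computation stage*, the master sends messages, and the workers compute and reply. The master knows the placement and all numerical parameters, but reaches the losses only through the workers.

A worker accesses its losses by *queries*. A query specifies a point $y$ and weights $\alpha_i\ge0$ on the stored points. The answer is
$$x=\arg\min_{x'}\ \sum_i\alpha_if_i(x')+\tfrac12\|x'-y\|^2,$$
together with the values and gradients of the stored losses at $x$. Zero weights give an ordinary gradient evaluation.

A scheme reaches *accuracy* $\varepsilon$ if it outputs $\hat\beta$ with $\|\hat\beta-\beta^*\|\le\varepsilon\|\beta_0-\beta^*\|$, where $\beta_0$ is the initial point. Throughout, $\kappa=\sum_i\kappa_i\ge2$, $\varepsilon\le1/100$, and
$$\Gamma=\ln\bigl(mn\ell\kappa\ln(1/\varepsilon)\bigr).$$

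We write $D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$. A convex $L$-smooth function satisfies
$$\|\nabla f(u)-\nabla f(x)\|^2\le 2L\,D_f(u,x).\tag{2}$$

## III. Harmonic replication

Let $C_0,C_1,C_2$ be large absolute constants, chosen in that order. Set
$$H=\lceil C_0\Gamma\rceil,\qquad Q=\lceil C_1\Gamma^2\rceil,\qquad s=\Bigl\lfloor \frac{b}{6Q\lceil\log_2m\rceil}\Bigr\rfloor,\qquad J=\lceil\log_2(m/s)\rceil.$$

### A. Distribution stage

The *head* consists of the first $s$ points. For $1\le c\le J$, *class* $c$ is $I_c=\{i\le m:2^{c-1}s<i\le2^cs\}$. Put
$$\Phi_c=\sum_{i\in I_c}f_i,\qquad \Lambda_c=|I_c|\max_{i\in I_c}L_i,\qquad N_c=\min(n,2^{c-1}).$$
Split $I_c$ as evenly as possible into $N_c$ *blocks*. Worker $j$ stores:

- the head;
- block $j\bmod N_c$ of every class $c$;
- $Q$ independent *packets*, each containing $s$ independent uniform draws from every class.

The classes double in size and receive about the same extra storage. This gives the $1/i$ rule.

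### B. Computation stage

We first describe a routine SOLVE. It is given a starting point, an accuracy $\varepsilon'$, a set $\mathcal C$ of classes, and a $\mu$-strongly convex function
$$F=\psi+\Phi,\qquad \Phi=\sum_{c\in\mathcal C}\Phi_c,\qquad \psi\text{ convex}.$$
Let $\Lambda=\sum_{c\in\mathcal C}\Lambda_c$ and $\bar L=300\lambda\kappa$. The parameters are an integer $K\ge1$ and numbers $\delta,\rho$ with
$$\lambda\le\mu\le\delta\le\rho,\qquad \rho\ge48\Lambda/s,\qquad F+\tfrac\rho2\|\cdot\|^2\text{ is }\bar L\text{-smooth}.\tag{3}$$
The routine consists of runs, which are made of epochs, phases and steps.

**Runs.** Let $r$ be the value of $\|\nabla F\|/\mu$ at the starting point. If $r=0$, keep that point and idle through the schedule. Otherwise perform $\lceil\log_2(300\kappa/\varepsilon')\rceil$ runs, halving $r$ after each.

A run starts from the current point $x_0=y_0$ and has $X=\lceil12\sqrt{\delta/\mu}\rceil$ epochs. Epoch $t$ has center $y_{t-1}$ and returns $x_t$. Then $y_t=x_t+\frac{t-1}{t+2}(x_t-x_{t-1})$. The run returns $x_X$.

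**Epochs.** An epoch with center $y$ approximately minimizes
$$P=\Phi+\psi_y,\qquad \psi_y=\psi+\tfrac\delta2\|\cdot-y\|^2.$$
It performs $H$ successive phases, starting from $y$. It then rounds each coordinate $a$ of the result to $h\lfloor a/h+U\rfloor$. Here $h=r/((X+1)^2\sqrt\ell)$, and each $U$ is a new uniform variable on $[0,1)$.

A packet is *fresh* if it has not been used in the current epoch.

**Phases.** Set $\theta=\frac14\sqrt{\delta/\rho}$, and for $c\in\mathcal C$ set
$$\omega_c=\frac{4\Lambda_c}{Ks\rho},\qquad \tau_c=\lceil1/\omega_c\rceil.$$
Also set $\tau_0=1$ and $\omega_0=1-\theta-\sum_{c\in\mathcal C}\omega_c$. By (3), $\sum_{c\in\mathcal C}\omega_c\le1/12$ and $\omega_0\ge2/3$.

A phase maintains a vector $z$ and *anchors* $u_c$ for $c\in\mathcal C_0=\{0\}\cup\mathcal C$. All are initialized to its starting point. It performs $R=\lceil8(J+1)/\theta\rceil$ steps and returns the average of their outputs.

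After every $\tau_c$ steps, $u_c$ becomes the average of the last $\tau_c$ outputs. Whenever $u_c$ is set, for $c\in\mathcal C$, the master collects $\nabla\Phi_c(u_c)$ from the blocks.

**Steps.** For a packet whose $t$th draw from class $c$ is $i$, let $\phi_{t,c}=|I_c|f_i$, and let $\phi_t=\sum_{c\in\mathcal C}\phi_{t,c}$.

1. Using $K$ fresh packets, form
$$G=\sum_{c\in\mathcal C}\Bigl(\nabla\Phi_c(u_c)+\operatorname{avg}\bigl[\nabla\phi_{t,c}(u_0)-\nabla\phi_{t,c}(u_c)\bigr]\Bigr),$$
where the average is over their $Ks$ draws from class $c$.
2. Let $w=\theta z+\sum_{c\in\mathcal C_0}\omega_cu_c$. Take one more fresh packet, whose owner is the *leader*, and define
$$\widehat\Phi(x)=\Phi(u_0)+\langle G,x-u_0\rangle+\frac1s\sum_{t=1}^sD_{\phi_t}(x,u_0),$$
$$x^+=\arg\min_x\ \widehat\Phi(x)+\psi_y(x)+\tfrac\rho2\|x-w\|^2.\tag{4}$$
3. Output a point $\tilde x$ with $\|\tilde x-x^+\|\le\gamma\|w-x^+\|$, where $\gamma=1/(100\sqrt\kappa)$. Replace $z$ by $z'=z+(\tilde x-w)/\theta$.

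**The main call.** Put
$$W_c=\lceil C_2\Gamma N_c/k\rceil,\qquad \Upsilon=C_2\Gamma^4,\qquad \bar\rho=\max\Bigl\{\lambda,\frac{48}s\sum_{c=1}^J\Lambda_c\Bigr\}.$$
Call class $c$ *reliable* if $\nu\ge2\Upsilon$ and $W_c=1$. The master calls SOLVE from $\beta_0$ with $F=\mathcal L$, $\mu=\lambda$, $\varepsilon'=\varepsilon$, and $\mathcal C$ the set of unreliable classes. With $V=\frac1s\sum_{c\in\mathcal C}N_c\Lambda_c$, its parameters are
$$\rho=\max\Bigl\{\lambda,\frac{48\Lambda}s,\min\Bigl(1,\frac{2\Upsilon}\nu\Bigr)^2\bar\rho\Bigr\},\qquad K=1+\bigl\lfloor\sqrt{V/\rho}\bigr\rfloor,\qquad \delta=\max\Bigl\{\lambda,\frac{\rho+V}{n^2}\Bigr\}.\tag{5}$$

In this call, each worker supplies at most one fresh packet per window. All eligible workers answer a packet request. The master keeps as many replies as it needs, in index order, and discards the rest. If there are too few, it keeps them all and continues in the next window. If $\mathcal C$ is empty, no packets are consumed and the first responder leads.

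**The nested call.** If no class is reliable, the leader solves (4) exactly with one query and sends the solution as its reply.

Otherwise $\psi$ contains the reliable classes, which the leader does not store in full. We then solve (4) by a nested call to SOLVE, starting from $w$, with accuracy $\gamma$. This call takes:

- the reliable classes as its set $\mathcal C$;
- the main call's $\rho$ as its $\mu$;
- $\bar\rho$ as both its $\delta$ and its $\rho$, and $K=1$.

It uses only the leader's packets, and tracks their freshness separately. The leader solves its local problems exactly. We will see that it lasts at most $t_0=\Upsilon\sqrt{\bar\rho/\rho}\le\nu/2$ rounds. The master selects a leader only when at least $t_0+1$ rounds remain in the window.

## IV. Summary of our main results

**Theorem 1** (Informal; see Theorems 2 and 3). *Suppose that $d\ge2$ and that $b$ and $k$ are at least polylogarithmic. Up to polylogarithmic factors in time and storage, $\mathcal T(b)$ rounds are necessary, and harmonic replication attains this number.*

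The square-root term in (1) is present even without stragglers. It measures how well one worker can represent the whole loss. The largest $b$ points drop out of it because every worker can hold them.

The last term is the cost of stragglers. Point $i$ may have to be consulted about $1+\sqrt{\kappa_i}$ times, and only $kb$ stored copies are reachable in a window. The largest $kb$ points drop out because they can be kept reachable at all times.

**Equal norms.** If all $L_i$ are equal and $(1-p)d\le1/4$, the optimum is, up to polylogarithmic factors,
$$\sqrt{\frac{\kappa}{b}}+\frac{\nu}{(1-p)d}\Bigl(1+\sqrt{\frac\kappa m}\Bigr).$$
For $\kappa\ge m$, stragglers therefore cost no more than these factors until $\nu$ exceeds $(1-p)\sqrt{nd}$.

**Power laws.** Suppose that $\|\mathbf x_i\|\propto i^{-\alpha}$, all $\kappa_i\ge1$, and $(1-p)d\le1/4$. The square-root term decays like $d^{-\max(1/2,\alpha)}$. The part of the last term that involves $\sqrt{\kappa_i}$ decays like $d^{-\max(1,\alpha)}$. Redundancy can thus give a superlinear speedup on skewed data.

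**Scope.** The lower bound is a worst case over convex losses in high dimension, and special losses may be easier. Because of the slack in storage, the theorems do not resolve factors such as $p^d$ when $(1-p)d$ lies between a constant and a polylogarithm. We have not optimized the logarithms, and we report no simulations.

## V. Theoretical results

Below, $C$ and $c_*$ denote large and small positive absolute constants.

### A. Achievability

**Theorem 2.** *Suppose that $d\ge2$, $C\Gamma^3\le b\le m$ and $k\ge C\Gamma$. Harmonic replication stores at most $b$ points per worker. With probability at least $0.99$, it reaches accuracy $\varepsilon$ within*
$$C\,\Gamma^{C}\ln(1/\varepsilon)\;\mathcal T\Bigl(\frac{b}{C\Gamma^4}\Bigr)$$
*rounds. In each round, a worker receives $O(\log m)$ vectors and sends at most one.*

### B. Converse

In the lower bounds, messages are unrestricted and each worker may make $M\ge1$ queries per round, for any finite $M$. Schemes may be randomized. The placement may be any function of the losses and of the entire straggler pattern. We assume
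$$k\ge C\ln(m\kappa),\qquad \ell\ge(mn\kappa)^C\ln(2M\nu).$$
A scheme *succeeds in $T$ rounds* if, for all losses with the given $L_i$ and $\lambda$, it reaches accuracy $1/100$ within $T$ rounds with probability at least $1/2$.

**Theorem 3.** *If a scheme stores at most $b$ points per worker and succeeds in $T$ rounds, then*
$$T\ge c_*\,\mathcal T(2b)/\ln(mn).$$

This follows from a bound that can also test a particular replication rule. A worker *meets* a set of points if it stores at least one of them.

**Proposition 4.** *Let $A_1,\dots,A_g$ be disjoint sets of points, each satisfying $\sum_{i\in A}\kappa_i\ge\sigma>0$. Suppose that a scheme succeeds in $T$ rounds and that each worker always meets at most $b'$ of these sets, where $b'\ge1$. Then $T\ge1$, and:*

*(a) if $g\ge2b'$, then $T\ge c_*(1+\sqrt\sigma)/\ln n$;*

*(b) if $g\ge2kb'$, then $T\ge c_*\dfrac{\nu g}{kb'}(1+\sqrt\sigma)$.*

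**Corollary 5.** *Assume also the hypotheses of Theorem 2, with $\varepsilon=1/100$. Let $\kappa_i=\kappa_1/i^2$, $\kappa_1\ge m^2$ and $\nu\ge k$. Suppose that a scheme gives each worker at most $b'$ points of rank in $(g,2g]$, where $2kb'\le g\le m/2$. Then its worst-case number of rounds exceeds that of harmonic replication by a factor of at least $\Gamma^{-O(1)}b/b'$.*

*Proof.* Theorem 2 gives $\Gamma^{O(1)}\nu\sqrt{\kappa_1}/(kb)$ rounds. Apply Proposition 4(b) to the singletons in $(g,2g]$, with $\sigma=\kappa_1/(4g^2)$. It gives $\Omega(\nu\sqrt{\kappa_1}/(kb'))$ rounds. ∎

So on these data, every such dyadic range of ranks must receive a nearly constant share of the storage.

Now consider the SGC rule $d_i\propto1/i^2$, rounded up and capped at $n$. The storage limit forces $d_i\le1+n(b+1)^2/i^2$. At $g=\lfloor\sqrt{bm}\rfloor$, points in $(g,2g]$ therefore have $O(d)$ copies, as they do under uniform replication. If these copies are spread evenly, then $b'=O(1+b\sqrt{d/n})$. When $b\ge\sqrt{n/d}$ and $(1-p)d$ is below a small constant, both rules lose a factor $\Gamma^{-O(1)}\sqrt{n/d}$.

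## VI. Proofs

### A. Proof of Theorem 2

**Storage and parameters.** A block of class $c$ has at most $s+|I_c|/n$ points. A worker thus stores at most $m/n+s(1+J+QJ)\le b$ points. The communication bounds follow from the description of a step.

Let $B_c=\{i:2^{c-2}s<i\le2^{c-1}s\}$ for $1\le c\le J$. These sets are disjoint, and $|B_c|\ge2^{c-2}s$. Every $L_i$ in $B_c$ is at least every $L_i$ in $I_c$. Hence
$$\Lambda_c\le2\sum_{i\in B_c}L_i,\qquad \sqrt{\frac{N_c\Lambda_c}s}\le\frac2s\sum_{i\in B_c}\sqrt{L_i},\qquad N_c\le\frac{2|B_c|}s.\tag{6}$$
In particular, $\sum_c\Lambda_c\le2\lambda\kappa$ and $\bar\rho\le96\lambda\kappa$.

In the main call $V\le n\rho/48$, so $\delta\le\rho\le\bar\rho$. In either call, the smoothness constant in (3) is at most $3\lambda\kappa+3\bar\rho\le\bar L$. Thus (3) holds for both calls.

An epoch of the main call uses
$$HR(K+1)=O\bigl(\Gamma^2\sqrt{(\rho+V)/\delta}\bigr)=O(\Gamma^2n)$$
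packets. An epoch of a nested call uses $O(\Gamma^2)$. For large $C_1$, these numbers are at most $nQ/2$ and $Q$, respectively.

**One step.** Fix an epoch. Let $x^*$ minimize $P$, and write $\Delta=P-P(x^*)$ and $D=D_\Phi$.

**Lemma 6.** *Fix $P$, $z$ and the anchors, and suppose the step uses new independent draws. Then*
$$\Bigl(1-\frac\theta2\Bigr)\mathbb E\Delta(\tilde x)+\frac\delta{32}\mathbb E\|z'-x^*\|^2\le\sum_{c\in\mathcal C_0}\omega_c\Delta(u_c)+\frac\delta{32}\|z-x^*\|^2.$$

*Proof.* Let $v=\theta x^*+\sum_{c\in\mathcal C_0}\omega_cu_c$. This point is fixed, so $\mathbb E\widehat\Phi(v)=\Phi(v)$. Put $S=\frac1s\sum_tD_{\phi_t}(v,x^+)\ge0$. The optimality of $x^+$ in (4) gives
$$(\widehat\Phi+\psi_y)(x^+)+\frac\rho2\|x^+-w\|^2+S+\frac{\rho+\delta}2\|x^+-v\|^2\le(\widehat\Phi+\psi_y)(v)+\frac\rho2\|v-w\|^2.\tag{7}$$
With $e=G-\nabla\Phi(u_0)$, we have
$$\Phi(x^+)-\widehat\Phi(x^+)=\Bigl[D(x^+,u_0)-\frac1s\sum_tD_{\phi_t}(x^+,u_0)\Bigr]-\langle e,x^+-u_0\rangle.\tag{8}$$

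We bound the bracket by stability, conditionally on $G$. Let $\xi_t=\nabla\phi_t(x^+)-\nabla\phi_t(u_0)$. Delete the $t$th term from (4). The remaining function is $\rho$-strongly convex and has gradient $-\xi_t/s$ at $x^+$. Its minimizer is therefore within $\|\xi_t\|/(s\rho)$ of $x^+$.

Let $x'$ solve (4) with $\phi_t$ independently resampled. The same argument applies to $x'$, so
$$\mathbb E\|x'-x^+\|^2\le4\,\mathbb E\|\xi_t\|^2/(s\rho)^2.$$
The point $x'$ is distributed as $x^+$ and is independent of $\phi_t$. Since $\phi_t$ is $\Lambda$-smooth,
$$\begin{aligned}\mathbb ED(x^+,u_0)&=\mathbb ED_{\phi_t}(x',u_0)\\&\le\mathbb ED_{\phi_t}(x^+,u_0)+\mathbb E\langle\xi_t,x'-x^+\rangle+\frac\Lambda2\mathbb E\|x'-x^+\|^2\\&\le\mathbb ED_{\phi_t}(x^+,u_0)+\frac3{s\rho}\mathbb E\|\xi_t\|^2.\end{aligned}$$
By (2), $\|\xi_t\|^2\le4\Lambda\,[D_{\phi_t}(v,x^+)+D_{\phi_t}(u_0,v)]$. Average over $t$ and use $s\rho\ge48\Lambda$. The bracket in (8) then has expectation at most $\frac14[\mathbb ES+D(u_0,v)]$.

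For the last term of (8), $\mathbb Ee=0$ gives
$$-\mathbb E\langle e,x^+-u_0\rangle=-\mathbb E\langle e,x^+-w\rangle\le\frac{\mathbb E\|e\|^2}\rho+\frac\rho4\mathbb E\|x^+-w\|^2.$$
The draws in $G$ are independent, and $\phi_{t,c}$ is $\Lambda_c$-smooth. Thus (2) and $D_{\Phi_c}\le D$ give
$$\frac{\mathbb E\|e\|^2}\rho\le\sum_{c\in\mathcal C}\frac{\mathbb E\|\nabla\phi_{t,c}(u_0)-\nabla\phi_{t,c}(u_c)\|^2}{Ks\rho}\le\sum_{c\in\mathcal C}\omega_c\bigl[D(u_0,v)+D(u_c,v)\bigr].$$

The total coefficient of $D(u_0,v)$ is at most $\frac14+\frac1{12}\le\omega_0$. Moreover, since $v$ is a convex combination and $D\le D_P$,
$$P(v)+\sum_{c\in\mathcal C_0}\omega_cD(u_c,v)\le\theta P(x^*)+\sum_{c\in\mathcal C_0}\omega_cP(u_c).$$
Combining these estimates with (7) yields
$$\mathbb E\Bigl[\Delta(x^+)+\frac\rho4\|x^+-w\|^2+\frac{\rho+\delta}2\|x^+-v\|^2\Bigr]\le\sum_{c\in\mathcal C_0}\omega_c\Delta(u_c)+\frac\rho2\|w-v\|^2.\tag{9}$$

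It remains to replace $x^+$ by $\tilde x$. Let $\eta=\|\tilde x-x^+\|$. Convexity and (2) give $\Delta(\tilde x)\le\Delta(x^+)+\eta\sqrt{2\bar L\Delta(\tilde x)}$. By Young's inequality,
$$\Bigl(1-\frac\theta2\Bigr)\Delta(\tilde x)\le\Delta(x^+)+\frac{\bar L}\theta\eta^2,\qquad \frac\rho2\|\tilde x-v\|^2\le\frac{\rho+\delta}2\|x^+-v\|^2+\frac{\rho^2}\delta\eta^2.$$
The two error terms sum to at most $5\bar L\rho\eta^2/\delta\le\frac\rho4\|x^+-w\|^2$, which (9) absorbs. Finally, $\tilde x-v=\theta(z'-x^*)$, $w-v=\theta(z-x^*)$ and $\rho\theta^2/2=\delta/32$. ∎

**One epoch.** Suppose Lemma 6 applies at every step of a phase that starts at $x_0$. Let $\Sigma$ be the sum of $\mathbb E\Delta(\tilde x)$ over its steps. By convexity, the corresponding sum of $\mathbb E\Delta(u_c)$ is at most $\tau_c\Delta(x_0)+\Sigma$.

Sum the lemma over the steps. Use $\sum_{c\in\mathcal C_0}\omega_c=1-\theta$, $\sum_{c\in\mathcal C_0}\omega_c\tau_c\le2J+1$, and the $\delta$-strong convexity of $P$. This gives
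$$\tfrac\theta2\Sigma\le(2J+2)\Delta(x_0).$$
By the choice of $R$, the phase halves the expected gap. The unrounded result $\bar x$ of the epoch therefore satisfies
$$\mathbb E\|\bar x-x^*\|^2\le(2/\delta)\,2^{-H}\Delta(y).\tag{10}$$

**Reusing the packets.** Condition on the straggler pattern. It determines which packets are used at which steps.

In the *ideal execution*, every epoch, main or nested, computes $\bar x$ as usual but returns the rounding of $x^*$. We first show that every ideal call has its required accuracy.

Let $\beta_F$ minimize $F$. The envelope
$$\mathcal E(y)=\min_x\ F(x)+\tfrac\delta2\|x-y\|^2$$
is $\delta$-smooth and $(\mu/2)$-strongly convex. Its minimizer is $\beta_F$, and $x^*=y-\nabla\mathcal E(y)/\delta$. An ideal run is therefore accelerated gradient descent on $\mathcal E$, with additive errors $\eta_t$ in $x_t$ of norm at most $r/(X+1)^2$.

For this iteration on any convex $\delta$-smooth function, [11, Proposition 2] states that
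$$\mathcal E(x_t)-\mathcal E(\beta_F)\le\frac{2\delta}{(t+1)^2}\Bigl(\|x_0-\beta_F\|+2\sum_{i\le t}i\|\eta_i\|\Bigr)^2.$$
If $\|x_0-\beta_F\|\le r$, it follows that
$$\|x_t-\beta_F\|\le\frac{\sqrt{32\delta/\mu}}{t+1}\,r\le\frac{Xr}{2(t+1)}.$$
So the run ends within $r/2$ of $\beta_F$, and all its centers are within $2Xr$ of $\beta_F$. Initially, $r$ lies between the starting distance and $300\kappa$ times that distance. The ideal call thus always reaches accuracy $\varepsilon'$.

The centers and output of an ideal call depend only on its input and its rounding variables. This has two consequences.

- In a main epoch, the center is independent of all packets. Each nested call returns an admissible $\tilde x$ that depends on no unused draws. So (10) applies.
- The input of a nested call is independent of all draws from reliable classes, and these are the only draws it uses as samples. So (10) applies to its epochs as well.

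In either case $\Delta(y)\le F(y)-F(\beta_F)\le2\bar LX^2r^2$. Two points round differently with probability at most their $\ell_1$ distance divided by $h$. By (10), $\bar x$ and $x^*$ round differently with probability at most
$$2\ell X(X+1)^2\sqrt{300\kappa}\;2^{-H/2}=e^{O(\Gamma)}2^{-H/2}.$$
There are at most $He^{O(\Gamma)}$ epochs in total. For large $C_0$, all roundings agree with probability at least $0.995$. On that event, induction on time shows that the real and ideal executions coincide.

**Counting rounds.** Consider the following events over the first $e^{O(\Gamma)}$ windows, a period that covers the claimed running time.

1. Each block of class $c$ is held by a responder at least once in any $W_c$ consecutive windows.
2. Each window begins with at least $k/4$ responders that have a fresh packet for the main call.

A block has at least $n/(2N_c)$ holders, so each instance of the first event fails with probability at most $e^{-C_2\Gamma/2}$. At least $n/2$ workers always have a fresh packet, and their identities at the start of a window depend only on the past. By the Chernoff bound, each instance of the second event fails with probability at most $e^{-k/16}$. Thus both events hold with probability at least $0.995$. Assume that they do.

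The gradient of a reliable class then takes one round. A nested call has $O(\Gamma^3\sqrt{\bar\rho/\rho})$ steps, each taking at most $J+2$ rounds. It therefore ends within $t_0$ rounds, while its leader is still responding.

The gradient of any class takes at most $1+2C_2\Gamma\nu N_c/k$ rounds. The master waits for packets only in a window in which it has consumed at least $k/4$ of them. These waits cost at most $4\nu/k$ rounds per packet.

Let $\lesssim$ hide factors $\Gamma^{O(1)}\ln(1/\varepsilon)$. Up to such factors, the main call uses:

- $\sqrt{\rho/\lambda}$ steps, each costing $O(t_0)$ rounds apart from class gradients and waits for packets;
- $\sqrt{(\rho+V)/\lambda}$ packets;
- $\sqrt{\delta/\lambda}+\omega_c\sqrt{\rho/\lambda}$ gradients of each class $c\in\mathcal C$.

By (5),
$$\sum_{c\in\mathcal C}\omega_cN_c\le4\sqrt{V/\rho},\qquad N_c\sqrt{\delta/\lambda}\le N_J+\sqrt{(\rho+V)/\lambda},\qquad \rho\le\lambda+48V+(2\Upsilon/\nu)^2\bar\rho.$$
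The number of rounds therefore satisfies
$$T\lesssim\sqrt{\bar\rho/\lambda}+\frac\nu k\Bigl(N_J+\sqrt{V/\lambda}\Bigr).$$
The second term is absent if $\mathcal C$ is empty. Otherwise $J\in\mathcal C$. In both cases, (6) gives
$$T\lesssim1+\sqrt{\frac1s\sum_{i>s/2}\kappa_i}+\frac\nu{ks}\sum_{c\in\mathcal C}\sum_{i\in B_c}(1+\sqrt{\kappa_i}).$$

Put $a=s/(2C_2\Gamma)$. If $\nu\ge2\Upsilon$, every $c\in\mathcal C$ has $2^{c-1}>k/(C_2\Gamma)$. The last sum then involves only indices $i>ka$, and $T\lesssim\mathcal T(a)$.

If $\nu<2\Upsilon$, Cauchy–Schwarz bounds the contribution of the extra indices $s/2<i\le ka$ by
$$\frac\nu{ks}\Bigl(ka+\sqrt{ka\textstyle\sum_{i>a}\kappa_i}\Bigr)\le2\Upsilon\,\mathcal T(a).$$
Again $T\lesssim\mathcal T(a)$. Since $\mathcal T$ is nonincreasing and $a\ge b/(C\Gamma^4)$, the theorem follows. ∎

### B. Proof of Proposition 4

The symbols introduced in this subsection are local to it. We take $\beta_0=0$.

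**The hard losses.** Let $Z$ be a large constant multiple of $mn$, and set
$$w=\frac\sigma{2000},\qquad D=\max(1,\lfloor\sqrt w\rfloor),\qquad D_0=\lceil D/2\rceil,\qquad \tau=\frac1{400(w+D)},\qquad \varrho=2\sqrt{ZD}.$$
Then $D_0=\Omega(1+\sqrt\sigma)$.

Choose uniformly random orthonormal vectors $v_{\zeta,r}$, for $1\le\zeta\le Z$ and $1\le r\le D$. Write $t_{\zeta,r}=\langle v_{\zeta,r},x\rangle$ and $t_{\zeta,0}=1$. *Link $r$ of chain $\zeta$* is the function
$$\tfrac12\bigl(|t_{\zeta,r}-t_{\zeta,r-1}|-\tau\bigr)_+^2.$$
Assign each link independently and uniformly to one of $A_1,\dots,A_g$. Let $h_A$ be the sum of the links assigned to $A$. It is convex and $4$-smooth, and $0\le h_A\le Z+2\|x\|^2$.

To make distant queries uninformative, put $u(x)=3\|x\|^2-3\varrho^2$ and
$$\tilde h_A=\max_{0\le\alpha\le1}\Bigl[(1-\alpha)h_A+\alpha u-\tfrac12\alpha^2\varrho^2\Bigr].$$
This function is convex. The maximizing $\alpha$ is $(u-h_A)/\varrho^2$, clipped to $[0,1]$. Hence $\tilde h_A=h_A$ for $\|x\|\le\varrho$, and $\tilde h_A=u-\varrho^2/2$ for $\|x\|\ge3\varrho$.

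Its gradient is $(1-\alpha)\nabla h_A+\alpha\nabla u$. For $\|x\|\le3\varrho$, the bound $\|\nabla h_A\|^2\le8h_A$ gives $\|\nabla u-\nabla h_A\|\le31\varrho$. So $\tilde h_A$ is smooth with constant $6+31^2<1000$.

For $i\in A$, define
$$f_i(x)=\frac{L_i}{2\kappa}\|x\|^2+\lambda w\,\frac{L_i}{\sum_{i'\in A}L_{i'}}\,\tilde h_A(x).$$
Points in none of the sets get only the first term. Each $f_i$ is convex and $L_i$-smooth. The total loss $\mathcal L=\frac\lambda2\|x\|^2+\lambda w\sum_A\tilde h_A$ is $\lambda$-strongly convex.

**The minimizer.** Let $\beta^\circ$ minimize the quadratic obtained by using $h_A$ in place of $\tilde h_A$ and setting $\tau=0$. In each chain, its coordinates satisfy
$$w(t_{r-1}-t_r)=\sum_{r'\ge r}t_{r'}.$$
By backward induction they all have the sign of $t_0=1$, so they decrease. The same equations give
$$t_1\ge\frac w{w+D},\qquad t_1-t_D\le\frac{D(D-1)}{2w}t_1\le\frac{t_1}2.$$
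Thus the coordinates $r\ge D_0$ carry at least $1/8$ of each chain's squared norm, and
$$\frac{w\sqrt{ZD}}{2(w+D)}\le\|\beta^\circ\|\le\sqrt{ZD}.$$

Restoring $\tau$ changes the gradient by at most $2\lambda w\tau\sqrt{ZD}$. The minimizer moves by at most $\|\beta^\circ\|/100$ and stays inside the ball where $\tilde h_A=h_A$. Therefore
$$\|\beta^*-\beta^\circ\|\le\|\beta^\circ\|/100.\tag{11}$$

**What the master can learn.** For now, fix the algorithm's coins, the straggler pattern and a placement, all independently of the losses. A worker *meets* a link if it meets the set to which the link is assigned.

For each chain, let $\operatorname{next}_j(r)$ be the largest $r'\in[r,D]$ such that worker $j$ meets all the links $r+1,\dots,r'$. This is nondecreasing in $r$. Define the chain's *frontier* by $\pi_0=0$ and
$$\pi_t=\max\bigl(\{\pi_{t-1}\}\cup\{\operatorname{next}_j(\pi_{t-1}):j\text{ responds in round }t\}\bigr).$$

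Consider a simulation in which worker $j$'s queries in round $t$ are answered with all links beyond $\operatorname{next}_j(\pi_{t-1})$ deleted, in every chain. Condition on the assignment of links. By induction, that worker's answers depend only on the vectors $v_{\zeta,r}$ up to these indices. The master's output depends only on those up to the frontiers $\pi_T$. In each case, call the remaining vectors *hidden*.

Given the other vectors, a hidden vector is uniform on the unit sphere of a space of dimension at least $\ell-ZD$. Put $\gamma=\tau/(6\varrho)$. Except with probability
$$2ZD(nMT+1)\,e^{-(\ell-ZD)\gamma^2/2},$$
every answer point $x$, and the output, satisfies $|\langle v,x\rangle|\le\gamma\|x\|$ for all its hidden vectors $v$. We only need $T\le\nu(1+m\sqrt\kappa)$. By the assumption on $\ell$, this probability is then at most $2^{-mn}/100$.

Outside this exceptional event, the simulation equals the real execution. Indeed, a worker does not meet the first deleted link of a chain. Every deleted link that it does meet therefore involves two hidden vectors. If $\|x\|\le3\varrho$, that link has zero value and gradient at $x$. If $\|x\|>3\varrho$, the losses do not depend on the links at $x$. All values and gradients thus agree, and by convexity $x$ also solves the true query.

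Call a chain *finished* if $\pi_T\ge D_0$. Suppose that at least $Z/50$ chains are unfinished. Then the projection of $\beta^\circ$ on the master's hidden vectors has norm at least $\|\beta^\circ\|/20$. The projection of the output has norm at most $\gamma\sqrt{ZD}\,\|\hat\beta\|\le\|\hat\beta\|/100$.

By (11), an accurate output would lie within $0.021\|\beta^\circ\|$ of $\beta^\circ$. Since $0.021+0.011<1/20$, the output is not accurate.

**Chains finish slowly.** For $0<f\le3/4$ and an integer $W\ge1$,
$$\binom{W-1+D_0}{D_0}f^{D_0}\le(6/7)^{D_0}e^{3f(W-1)}.\tag{12}$$
To see this, take $x=7f/6$ in $\binom{W-1+D_0}{D_0}x^{D_0}(1-x)^{W-1}\le1$, and use $-\ln(1-x)\le3f$.

For (a), each worker meets a link with probability at most $1/2$. The links that a frontier passes in one round are all met by a single worker. Take a union bound over these workers and over the nondecreasing assignments of the first $D_0$ links to rounds. By (12), a chain finishes with probability at most $n^T(6/7)^{D_0}e^{3T/2}$. If $T\le D_0/(32\ln n)$, this is at most $(6e^{0.1}/7)^{D_0}\le0.95$.

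For (b), put $f=3kb'/(2g)\le3/4$ and $W=1+\lfloor D_0/(30f)\rfloor$. Except with probability $We^{-k/12}\le0.01$ over the stragglers, each of the first $W$ windows has at most $3k/2$ responders. For such a pattern, the responders of a window together meet a link with probability at most $f$. A chain that finishes within $W$ windows gives a nondecreasing assignment of its first $D_0$ links to windows in which they are met. By (12), this has probability at most $0.95$. Note that $\nu W\ge\nu gD_0/(45kb')$.

If $T=0$, no chain finishes.

**All placements at once.** Suppose that $T$ is below one of the claimed bounds. The chains finish independently, each with probability at most $0.95$. By Hoeffding's inequality and the choice of $Z$, at least $Z/50$ are unfinished, except with probability $2^{-mn}/100$.

A fixed placement thus gives an accurate output with probability at most $2^{-mn}/50$ over the losses. There are at most $2^{mn}$ placements. So with probability at least $0.98$, none of the admissible ones does, and it does not matter how the placement is selected.

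Average over the coins and the stragglers. The success probability is at most $0.03$, and so it is at most $0.03$ for some fixed losses. This contradicts the hypothesis. ∎

### C. Proof of Theorem 3

For $g\le m$, partition the points by their residues modulo $g$. Since the $\kappa_i$ are nonincreasing, each part has total at least
$$\kappa_g+\kappa_{2g}+\cdots\ \ge\ \max\Bigl\{\kappa_g,\ \frac1g\sum_{i\ge g}\kappa_i\Bigr\}.$$
Apply Proposition 4 with $b'=b$. It gives $T\ge1$. If $2b\le m$, part (a) with $g=2b$ gives the square-root term of $\mathcal T(2b)$, up to a factor $O(\ln n)$. Otherwise that term is zero.

For every $2kb<g\le m$, part (b) gives
$$\frac Tg\ge c_*\frac\nu{kb}(1+\sqrt{\kappa_g}).$$
Summing over $g$ gives the last term of $\mathcal T(2b)$, up to a factor $O(\ln m)$. ∎

## VII. Related work

**Gradient coding.** Exact gradient codes [2] recover the full gradient in every round. Our blocks form a fractional repetition code, as in [2], within each class. Approximate codes [14]–[17] trade gradient error for redundancy. With optimal decoding and random stragglers, that error can decay exponentially in $d$ [15], [17]. Lower bounds in this literature concern one gradient estimate, whereas Theorem 3 concerns the whole optimization.

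**Data-dependent redundancy.** Besides [1], Charalambides, Pilanci and Hero [18] replicate blocks according to leverage scores. Karakus, Sun, Diggavi and Yin [19] store linear encodings of the data, which lie outside our model.

**Optimization with unavailable workers.** Variance reduction has been used against stragglers [20], arbitrary device unavailability [21] and partial participation [22]. These works do not optimize the replication of individual points.

**Techniques.** The outer loop of SOLVE is the accelerated proximal point method used in Catalyst [6]. The pull toward anchors comes from Katyusha [7], and several reference points on different clocks appear in [23]. The local problem (4) is of the type used in DANE [8], and we analyze it by algorithmic stability [9]. We implement the sample reuse of [4] by randomized rounding, as in Saks and Zhou [10]. Chains divided among machines appear in [3] and [13]. Flattened links and random rotations are due to Woodworth and Srebro [12].
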